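# Decentralized Static Feedback for Multi-Agent Navigation in Arbitrary Bounded Workspaces with Connectivity Maintenance and Collision Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether decentralized feedback can navigate a team of agents whenever a centralized collision-free and link-preserving motion exists. We allow any number of agents, a known bounded workspace of any shape, any graph of mutual links, and sensing ranges arbitrarily close to the contact distance. The initial and desired configurations must satisfy the constraints with a prescribed margin $\varepsilon>0$. For fully actuated agents of state dimension at least three, we construct smooth, bounded, time-invariant control laws. Each uses only the agent's own state, its own destination and one scalar proximity measurement. The constraints hold from every feasible initial condition with this margin, and the team converges from almost every one. Under sufficiently $C^1$-small disturbances, safety persists and the asymptotic error is at most proportional to the disturbance. A sampled-data version covers locally steerable agents in any dimension, including unicycles, and has no exceptional initial conditions. These are existence results, and the controllers are not efficient.

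**Index Terms:** Multi-Agent Systems, Decentralized Control, Static Feedback, Completeness, Collision Avoidance, Connectivity Maintenance.

## I. Introduction

In *multi-agent navigation*, several agents share a workspace and must reach their destinations without collisions, often while keeping given neighbors within sensing range. Local measurements are well suited to enforcing these constraints. Guaranteeing arrival is harder. In a confined workspace, an agent may have to leave its destination and make a long detour for the sake of an agent that it never senses. A basic question is therefore whether a decentralized controller can succeed wherever a centralized one can.

Filotheou, Nikou and Dimarogonas pose this question in [1, Problem 1], which asks for decentralized feedback that works from *all feasible initial conditions*. Their predictive controller gives ultimate boundedness. However, it needs the predicted trajectories of nearby agents, and it assumes that the optimization problem is feasible at $t=0$. Each agent must thus start with a plan that reaches its terminal set within one horizon.

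Navigation functions exist on every smooth compact connected manifold with boundary [2], but on the joint configuration space they give centralized controllers. Decentralized navigation functions are built in [3], and a centralized hybrid controller in [4], both without obstacles. The prioritized scheme of [5] treats well-separated spherical obstacles. Deadlock is analyzed for barrier functions in [6] and for predictive control in [7]. Complete decentralized planners are given in [8], for well-formed infrastructures, and in [9]. Both rely on communication. The closest information structure to ours is that of [10], where memoryless, communication-free policies on grids are computed instance by instance. There, such policies may fail to exist, and a characterization is left open.

The main contribution of this paper is an affirmative answer, up to an arbitrarily small prescribed margin and a null set of initial conditions, for fully actuated agents with mutual links and state dimension $n\ge3$ (Theorem 2). The control laws have the form
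$$u_i=\kappa_i(x_i,s_i),$$
where $\kappa_i$ is smooth and $s_i$ is the value of a short-range repulsive potential. They use no communication, controller state, clock, randomization, bearing measurement or knowledge of other destinations. Nothing is assumed about the density of the team or the shape of the obstacles. Theorem 3 gives a sampled-data counterpart for locally steerable agents in any dimension. We know of no earlier guarantee of this generality for static decentralized feedback. Unlike [1], we do not treat general dynamics with drift, and our disturbance bound is not explicit.

Several ingredients have precedents. Memoryless robots store data in their positions in [11], starting from a prepared arrangement. Flows simulate automata in [12], [13]. Synchronizing words are used for sensorless planning in [14], [15], and coprime periods align unsynchronized schedules in [16]. Here nothing can be initialized, and a continuous system cannot make discrete decisions in bounded time [17]. We handle this with a reservation rule that is safe and reversible under arbitrary delays, and with a volume estimate showing that persistent delays occur only on a null set. That estimate follows the idea of Rantzer's density criterion [18], and our robustness notion is close to that of [19].

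Section II collects notation and standard facts, and Section III states the problem. Section IV presents the design and the theorems. Section V revisits the example of [1], and Section VI concludes. The proofs are in the appendices.

## II. Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, and $S^\rho$ is the open $\rho$-neighborhood of a set $S$. Smooth means $C^\infty$, and "almost every" refers to Lebesgue measure. We fix a smooth nondecreasing function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**Theorem 1** ([20], [21]). *Let $H$ be a compact, positively invariant, locally asymptotically stable set of a smooth vector field $Y$. On some neighborhood of $H$ there is a smooth function $b$ with $b=0$ on $H$, and with $b>0$ and $\nabla b\cdot Y<0$ off $H$.*

**Property 1.** *For every smooth compactly supported $g:\mathbb R^n\to\mathbb R$ there is a smooth field $G$ with $\operatorname{div}G=g$ and*
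$$\sup\|G\|\le c_n\sup|g|\,\operatorname{vol}(\operatorname{supp}g)^{1/n}.$$

*Proof.* Take the gradient of the Newtonian potential of $g$. Its kernel has norm proportional to $\|y\|^{1-n}$. Among sets of a given volume, the integral of this function is largest over the centered ball. ∎

## III. Problem Formulation

### A. System Model

The agents $i\in\mathcal V=\{1,\dots,N\}$, $N\ge2$, have states $x_i\in\mathbb R^n$ and dynamics
$$\dot x_i=f_i(x_i,u_i)+w_i(x,t),\qquad u_i\in\mathcal U_i, \tag{1}$$
where $x=(x_1,\dots,x_N)$ and $\mathcal U_i$ is bounded. The disturbances $w_i$ and their derivatives $\partial_xw_i$ are continuous. We write
$$\|w\|_0=\max_i\sup\|w_i\|,\qquad \|w\|_1=\|w\|_0+\max_i\sup\|\partial_xw_i\|.$$

The first $m$ coordinates of $x_i$ are the position of the agent, and $|z|$ is the Euclidean norm of the first $m$ coordinates of $z$. The model of [1] has $m=n$. Allowing $m<n$ leaves room for a heading or another auxiliary coordinate.

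Agent $i$ is a ball of radius $r_i>0$ with sensing range $d_i$. The states in which it avoids the obstacles and the workspace boundary form a known set $\mathcal D_i\subset\mathbb R^n$, which may be any bounded open set. It must stay linked to the agents in a set $\mathcal N_i$.

**Assumption 1.** For $i\ne j$ we have $d_{ij}:=\min\{d_i,d_j\}>r_i+r_j$. Links are mutual, that is, $j\in\mathcal N_i$ if and only if $i\in\mathcal N_j$.

Each of our two theorems uses one of the following assumptions.

**Assumption 2** (full actuation). There are $\bar v>0$ and smooth maps $\upsilon_i$ with values in $\mathcal U_i$ such that $f_i(z,\upsilon_i(z,v))=v$ for all $z\in\mathcal D_i$ and $\|v\|\le\bar v$.

**Assumption 3** (local steerability with period $h>0$). Each $f_i$ is continuous and is Lipschitz in the state with constant $L_f>0$. Every $z\in\mathcal D_i$ is an equilibrium for some input in $\mathcal U_i$. For every $\rho>0$ there is $\rho'>0$ such that any $z,z'\in\mathcal D_i$ with $\|z-z'\|\le\rho'$ are joined in time $h$ by an undisturbed admissible trajectory that stays within $\rho$ of $z$.

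### B. Objectives

Define the *slack* of a pair of agents by
$$c_{ij}(x_i,x_j)=\begin{cases}|x_i-x_j|-r_i-r_j,& j\notin\mathcal N_i,\\ \min\{|x_i-x_j|-r_i-r_j,\ d_{ij}-|x_i-x_j|\},& j\in\mathcal N_i.\end{cases}$$
It is symmetric in the two agents and 1-Lipschitz in each argument. The *margin* $M(x)$ is the minimum of all slacks and all distances $\operatorname{dist}(x_i,\mathbb R^n\setminus\mathcal D_i)$. The collision and connectivity constraints hold exactly on the open set $\mathcal F=\{M>0\}$. Fix $\varepsilon>0$.

**Definition 1.** A *task* consists of neighbor sets $\mathcal N_i$ and a desired configuration $x_{\rm des}$ with $M(x_{\rm des})\ge\varepsilon$.

**Definition 2.** The set $\mathcal X_\varepsilon$ of *feasible initial conditions* of a task consists of all $x$ with $M(x)\ge\varepsilon$ that lie in the connected component of $\mathcal F$ containing $x_{\rm des}$.

No controller can succeed from outside this component. Hence the compact set $\mathcal X_\varepsilon$ contains every initial condition of margin at least $\varepsilon$ from which a centralized controller succeeds. The motion in between need not have margin $\varepsilon$.

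### C. Problem Statement

**Problem 1.** Given the team, the sets $\mathcal D_i$ and $\varepsilon$, design static feedback laws such that, for every task and initial conditions in $\mathcal X_\varepsilon$:

1. $x(t)\in\mathcal F$ for all $t\ge0$;
2. $x(t)\to x_{\rm des}$ in the absence of disturbances.

Of the task, agent $i$ knows only $x_{i,\rm des}$ and $\mathcal N_i$. It measures only $x_i$ and its distances to the agents within range.

## IV. Main Results

We first reduce the constraints to a finite graph. We then give each agent a finite machine, and finally build a vector field in the agent's own state space whose trajectories execute that machine.

### A. Proximity Signal and Constraints

Choose $\delta>0$ with $5\delta\le\varepsilon$ and $10\delta<d_{ij}-r_i-r_j$ for all pairs. Require also that, for every link graph, any two points of $\{M\ge\varepsilon\}$ in one component of $\mathcal F$ are joined by a path in $\{M\ge5\delta\}$. This is possible because there are finitely many graphs, the compact set $\{M\ge\varepsilon\}$ meets finitely many components, and its part in each lies in a compact path-connected subset of that component.

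Take a lattice $\eta\mathbb Z^n$ whose closed cubes have diameter $D=\eta\sqrt n\le\delta/10$. The slacks between lattice points form a discrete set. We can therefore choose $\delta_1>\delta$ and $0<\gamma<\eta/10$, with $\delta_1+\gamma\le2\delta$, such that
$$|c_{ij}(v,v')-\delta_1|>5\gamma\qquad\text{for all }v,v'\in\eta\mathbb Z^n \tag{2}$$
and all pairs, linked or not.

Let $\beta$ be smooth and nonincreasing, equal to $N$ on $(-\infty,\delta_1-\gamma]$, to $1$ on $[\delta_1+\gamma,3\delta]$, and to $0$ on $[4\delta,\infty)$. The *proximity signal* of agent $i$ is
$$s_i(x)=\sum_{j\ne i}\beta\big(c_{ij}(x_i,x_j)\big). \tag{3}$$
It is smooth, because $\beta\circ c_{ij}$ is locally constant wherever $c_{ij}$ is not smooth. On $\mathcal F$, only agents within range contribute to it.

A *cell* of agent $i$ is a lattice cube at distance at least $\delta$ from $\mathbb R^n\setminus\mathcal D_i$. Its *home* is a cell $Q_i^\circ$ at distance less than $\gamma$ from $x_{i,\rm des}$, together with a vertex $v_i^\circ$ of that cell.

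**Definition 3.** Two tuples of cells $Q=(Q_1,\dots,Q_N)$ and $Q'$ are *adjacent* if they differ in only one entry $i$, the cells $Q_i$ and $Q_i'$ share a vertex $v$, and every other $Q_j$ has a vertex $v_j$ with $c_{ij}(v,v_j)>\delta_1$. Let $\mathcal G$ be the component of $Q^\circ=(Q_1^\circ,\dots,Q_N^\circ)$ in this graph.

Adjacency is symmetric. A team that moves along edges therefore never loses the ability to reach its destination.

**Lemma 1.** *For every task and every choice of homes:*

1. *If $x_i,x_j$ are within $2\gamma$ of their home cells, then $c_{ij}(x_i,x_j)>4\delta$.*
2. *If $Q\in\mathcal G$ and every $x_i$ is within $2\gamma$ of $Q_i$, then $M(x)\ge\delta/2$.*
3. *If $x\in\mathcal X_\varepsilon$ and every $x_i$ is within $2\gamma$ of a cell $Q_i$, then $Q\in\mathcal G$.*
4. *If $v$ is a lattice point and $c_{ij}(v,y)>\delta_1-5\gamma$ at some point $y$ of a cell, then $c_{ij}(v,v')>\delta_1$ at some vertex $v'$ of that cell.*

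*Proof.* See Appendix A. ∎

### B. Discrete Coordination

A *team state* gives each agent a cell $Q_i$, a vertex $v_i$ of $Q_i$, and a mode, *active* or *passive*. Passive agents must be at home. The state is *valid* if $Q\in\mathcal G$. Agent $i$ is *clear* if $c_{ij}(v_i,v_j)>\delta_1$ for all $j\ne i$. The following instructions can be addressed to agent $i$. Each does nothing when its condition fails.

- **go**$(v)$: if $i$ is active and $v$ is a vertex of $Q_i$, set $v_i=v$.
- **pivot**$(Q')$: if $i$ is active and clear, and $Q'$ is a cell of $i$ with vertex $v_i$, set $Q_i=Q'$.
- **listen**: if $i$ is passive and not clear, make it active.
- **rest**: if $i$ is active and at home, make it passive.

**Lemma 2.** *There is one sequence of instructions $\iota_1,\dots,\iota_L$ that takes every valid team state to the all-passive state, for every task and every choice of homes.*

*Proof.* See Appendix B. ∎

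The agents have no common clock with which to execute this sequence, so they will use counters with coprime periods. Choose pairwise coprime integers $p_i>3L+3$, and set
$$P=\prod_ip_i,\qquad T=(2N+1)(P+3L+20).$$
The *machine* of agent $i$ has four kinds of states. Each state has a cell and a *base point*.

- *Active states* $(Q,v,k)$ have a counter $k\in\mathbb Z_{p_i}$ and base point $v$, a vertex of $Q$.
- *Waiting states* $(k,\vartheta)$ also have a timer $\vartheta\in\{0,\dots,T\}$. They are passive, with base point $v_i^\circ$.
- The *sleep state* is passive and has no counter. Its base point is $x_{i,\rm des}$. All other states are called *awake*.
- Each cell has finitely many *entry states*. Their base points lie in the cell, and every point of the cell is within $\gamma/(40n)$ of one of them.

An awake state has one successor for each of two outcomes, *clear* and *blocked*. The two may coincide. The transitions are as follows.

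- A waiting state with timer $0$ is followed by sleep. Sleep is followed by the waiting state $(0,T)$.
- Every other active or waiting state increments its counter. If $k=3l$ with $1\le l\le L$ and $\iota_l$ is addressed to $i$, it also executes $\iota_l$, with the outcome deciding whether $i$ counts as clear. The timer is set to $T$ on becoming passive and is decremented on remaining passive.
- An entry state is followed by a fixed active state with the same cell.

A state is *stationary* if it and its successors are active or waiting states with the same vertex. Only stationary states can change the cell. The *region* of a state is $\{v\}^\gamma$ if the state is stationary, and $Q^\gamma$ otherwise. It is open and convex, and contains the base points of the state and its successors.

**Definition 4.** A *run* is a map $x:[0,\infty)\to\mathbb R^{nN}$ with $x(0)\in\mathcal X_\varepsilon$, together with, for each agent, a locally finite partition of time into *steps* $[t,t')$. A last step may be infinite. Steps are labelled by machine states, each a successor of the previous one, and satisfy:

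- **(R1)** During a step, $x_i$ is within $2\gamma$ of the cell of the label, and within $2\gamma$ of its vertex if the label is stationary.
- **(R2)** In a finite awake step other than the agent's first step, the outcome is *clear* only if $s_i<N$ at some instant of the step. It is *blocked* only if $s_i>N-1$ at some instant of the step.

**Definition 5.** A closed interval $I$ of length $T$ is *regular* for a run if:

- **(R3)** No agent is in an awake first step during $I$. No awake step overlaps $I$ by more than $1.2$. Any $l$ consecutive awake steps contained in $I$ have total length within $0.2$ of $l$.
- **(R4)** If $[t,t+2]\subset I$, agent $i$ is asleep at $t$, and $s_i\ge1$ on $[t,t+0.8)$, then it wakes by time $t+2$.

**Lemma 3.** *Every run satisfies $M(x(t))\ge\delta/2$ for all $t$. If it has a regular interval, then from some instant of that interval on, all agents are passive and all $s_i$ vanish.*

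*Proof.* See Appendix C. ∎

Safety thus needs no timing assumption, and arrival needs only one interval of good timing.

### C. Decentralized Control Design

Let $n\ge3$ and fix an agent. We construct a field $Y(z,a)$ on $\mathbb R^n$ with inputs
$$a=(a_1,a_2)=\big(\chi(N-s_i),\ \chi(s_i)\big)\in[0,1]^2. \tag{4}$$
Each machine state $q$ receives a small box with coordinates $y$, where $z=z_q+\lambda y$. The point $z_q$ is within $\gamma/(40n)$ of the base point, and $z_q=x_{i,\rm des}$ for sleep.

An awake state receives a *decision box* $[-1,1]^n$ with the saddle dynamics
$$y_2'=ny_2+\alpha(2a_1-1)\phi(y),\qquad y_k'=-y_k\quad(k\ne2). \tag{5}$$
Its *slow zone* is $[e^{-2},e^{-1}]\times[-\frac12,\frac12]^{n-1}$. The smooth function $\phi$ has values in $[0,1]$, is supported in the open box, and equals $1$ on the slow zone. The constant $\alpha>0$ satisfies $\alpha\sup\|\nabla\phi\|\le\frac12$ and $\alpha e^{3n}\le\frac14$. The divergence of (5) is therefore at least $\frac12$. The entrance face is $y_1=1$. The exit faces are $y_2=1$ for *clear* and $y_2=-1$ for *blocked*.

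The sleep state receives the box $[-1,3]\times[-1,1]^{n-1}$ with dynamics
$$y_1'=2n\big(y_1(y_1-2)+2a_2\phi^\circ(y)\big),\qquad y_k'=-y_k\quad(k\ge2). \tag{6}$$
Here $\phi^\circ$ is a cutoff of the same kind, equal to $1$ on the *core* $[-\frac12,\frac52]\times[-\frac12,\frac12]^{n-1}$. The slow zone is the part of the core with $y_1\le\frac32$. On the rest of the core, the divergence is at least $n+1$. The entrance face is $y_1=-1$ and the exit face is $y_1=3$.

The *port* of a box is the part of its entrance face where $|y_k|\le\rho_0:=\alpha e^{-3n}/8$ for all $k\ge2$.

**Lemma 4.** *For all sufficiently small $\lambda$, the boxes can be joined by disjoint tubes, one per exit face, to form a compact set $H$. The fields (5), (6) extend to a smooth field $Y(z,a)$ near $H$, independent of $a$ outside the boxes, such that:*

1. *The box and outgoing tubes of each state lie in its region.*
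2. *For continuous $a(\cdot)$ and sufficiently small $\sup\|\xi\|$, a solution of $z'=Y(z,a)+\xi$ leaves a box only through an exit face, into the corresponding tube. It leaves a tube within bounded time, and only through the port of the corresponding successor.*
3. *The flow of $Y(\cdot,0)$ maps $H$ into its interior at all positive times.*

*Proof.* See Appendix D. ∎

An agent generally starts outside $H$. The next lemma extends the field so that such an agent barely moves, while volume expands for as long as it stays outside.

**Lemma 5.** *Let the flow of a smooth field $Y$, defined near a compact set $H$, map $H$ into its interior at all positive times. Let $\mathcal A$ be compact, and let every point of $\mathcal A^\gamma$ be within $\gamma/(20n)$ of $H$. Then there are $\omega,C>0$ and a smooth compactly supported field $\widetilde Y$, equal to $Y$ near $H$, with the following property. Until it first meets $H$, every solution of $z'=\widetilde Y(z)+\xi$ with $z(0)\in\mathcal A$ and $\|\xi\|\le\omega$ has diameter less than $\gamma$ and satisfies*
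$$\int_0^\tau\operatorname{div}\widetilde Y(z(\tau'))\,d\tau'\ge\tau-C.$$

*Proof.* See Appendix E. ∎

Apply Lemma 5 to $Y(\cdot,0)$ with $\mathcal A=\{z:\operatorname{dist}(z,\mathbb R^n\setminus\mathcal D_i)\ge4\delta\}$. The entry states supply the density hypothesis. Restoring the input terms gives a field $Y_i(z,a)$ on all of $\mathbb R^n$. Since $\partial_aY_i=O(\lambda)$, and the gradient of (4) is bounded independently of $\lambda$ and of the link graph, we may choose $\lambda$ so that
$$\Big|\sum_{k=1}^2\partial_{a_k}Y_i\cdot\nabla_{x_i}a_k\Big|\le\tfrac14. \tag{7}$$

A field built for one destination serves all nearby destinations after a small translation. Indeed, the regions are open, and $\mathcal A$ contains a neighborhood of all admissible initial states. By compactness, finitely many fields and their translates cover all destinations. All constants below can therefore be chosen independently of the task.

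Let $\mu_i:\mathbb R^n\to[1,K]$ be smooth, equal to $1$ on the slow zones, and equal to $K$ outside their $\theta$-neighborhoods in the coordinates $y$. The large constant $K$ and the small constant $\theta$ are fixed in Appendix G. The control law is
$$u_i=\kappa_i(x_i,s_i)=\upsilon_i\big(x_i,\ \nu\,\mu_i(x_i)\,Y_i(x_i,a)\big), \tag{8}$$
with $a$ given by (4). The common constant $\nu>0$ makes the second argument of $\upsilon_i$ at most $\bar v/2$ in norm.

**Theorem 2.** *Let $n\ge3$ and $\varepsilon>0$, and let Assumptions 1 and 2 hold. The laws (8) are smooth and take values in $\mathcal U_i$. The function $\kappa_i$ depends on the task only through $x_{i,\rm des}$. There are $\bar w,c>0$ such that, for every task and every disturbance with $\|w\|_1\le\bar w$:*

1. *For every $x(0)\in\mathcal X_\varepsilon$, we have $M(x(t))\ge\delta/2$ for all $t\ge0$. Thus no collision occurs and all links are maintained.*
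2. *For almost every $x(0)\in\mathcal X_\varepsilon$,*
$$\limsup_{t\to\infty}\|x(t)-x_{\rm des}\|\le c\,\|w\|_0.$$
*The exceptional null set may depend on the task and on $w$.*
3. *If $w=0$, then $x_{\rm des}$ is a locally exponentially stable equilibrium that attracts almost every point of $\mathcal X_\varepsilon$.*

*Proof.* Appendix F shows that every closed-loop trajectory from $\mathcal X_\varepsilon$ is a run, which gives part 1 by Lemma 3. Appendix G shows that almost every such run has a regular interval, and deduces parts 2 and 3. ∎

**Remark 1.** The exceptional set cannot be removed in general, for a standard topological reason (cf. [2]). Suppose that $m\ge2$ and $\mathcal X_\varepsilon$ contains an $(m-1)$-sphere of configurations in which agent 1 goes around agent 2. If an asymptotically stable equilibrium attracted this whole sphere, the flow would contract it within $\mathcal F$. But the direction from agent 2 to agent 1 is continuous on $\mathcal F$ and has degree one on the sphere.

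**Remark 2.** Since $w_i$ may depend on all of $x$, parts 1 and 2 tolerate $C^1$-small errors in the control law. For undisturbed single integrators, $\kappa_i$ can even be taken polynomial in $(x_i,s_i)$. Approximate it in $C^1$, on a compact box containing $\mathcal D_i\times[0,N^2]$ in its interior, by a polynomial vanishing at $(x_{i,\rm des},0)$. Treat the difference, cut off outside $\mathcal D_i$, as a disturbance. Local exponential stability persists on a fixed neighborhood of $x_{\rm des}$, and by part 2 almost every trajectory enters it.

**Remark 3.** Fully actuated planar agents satisfy the hypotheses once one auxiliary coordinate is added, so that $m=2$ and $n=3$. It may be an independently actuated heading or a scalar controller state. No other agent needs to measure it.

With sampled-data control, as used in [1], neither a third dimension nor full actuation is needed.

**Theorem 3.** *Let $n\ge1$ and $\varepsilon>0$, and let Assumptions 1 and 3 hold. There are possibly discontinuous laws that choose the input of agent $i$ on $[kh,(k+1)h)$ from $x_i(kh)$, $s_i(x(kh))$ and $x_{i,\rm des}$ alone, by a rule independent of $k$, with the following property. For some $\bar w>0$ and $k_0$, every task, every disturbance with $\|w\|_0\le\bar w$ and every $x(0)\in\mathcal X_\varepsilon$, we have $x(t)\in\mathcal F$ for all $t\ge0$ and*
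$$\|x_i(kh)-x_{i,\rm des}\|\le\frac{\|w\|_0}{L_f}\big(e^{L_fh}-1\big)\qquad(k\ge k_0). \tag{9}$$
*If $w=0$, then $x(t)=x_{\rm des}$ for all $t\ge k_0h$.*

*Proof.* See Appendix H. ∎

**Remark 4.** The laws are static, but the closed loop stores information in the fine position of each agent, so it requires precise self-localization. With at most $R$ cells per agent, Appendix B gives only $L\le2^{N^2}(2^{n+1}R)^{3N}$. The machines are correspondingly large and $\bar w$ is very small. Theorem 2 gives no bound on the arrival time.

## V. Example

We check the hypotheses of Theorem 3 for the scenario of [1]. In view of Remark 4, no simulation is reported.

Three unicycles have $r_i=0.5$, $d_i=2$, and links $\{1,2\}$ and $\{1,3\}$. They start in a vertical row with spacing $1.2$, with agent 1 in the middle at $(-6,3.5)$. They must form the same row at $(6,3.5)$. Two obstacles of radius $1$ are centered at $(0,2)$ and $(0,5.5)$. We take $m=2$, $n=3$, headings in $(-\pi,\pi)$, and a workspace of radius $20$ about the origin.

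A unicycle realizes any small change of state, of size at most $\rho'$, by turning, driving, turning back, driving and turning again. Each move has size $O(\sqrt{\rho'})$. Hence Assumption 3 holds for every $h>0$ and every positive input bound.

The row can rotate rigidly to the horizontal, pass between the obstacles at height $3.75$, and rotate back, all with margin $0.2$. The initial condition therefore belongs to $\mathcal X_{0.2}$. Theorem 3 gives laws that solve this task without exchanging predictions. The same laws succeed from every other point of $\mathcal X_{0.2}$, for example when agents 2 and 3 start in exchanged positions. The theorem does not certify the disturbance amplitude $0.1$ simulated in [1].

## VI. Conclusions

For fully actuated agents with mutual links and state dimension at least three, smooth static proximity feedback succeeds from almost every initial condition from which a centralized controller succeeds, once a margin for the initial and desired configurations is prescribed. For locally steerable agents, a sampled-data law succeeds from all of them. Within these classes, deadlock on a set of positive measure is not forced by limited sensing or by the absence of communication. The present proofs leave open whether one smooth law can serve all margins, whether Theorem 2 holds for $n=2$, and how fast such laws can be.

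## Appendix A: Proof of Lemma 1

Recall that $D\le\delta/10$ and $\gamma<\delta/100$.

1) Each of the two points is within $D+3\gamma$ of its destination. The slack is thus at least $5\delta-2D-6\gamma>4\delta$.

2) Consider the property that every two cells $Q_i,Q_j$ of a tuple have vertices with slack greater than $\delta_1$. It holds for $Q^\circ$ by part 1. Adjacency preserves it, because the shared vertex belongs to the new cell. Hence $c_{ij}(x_i,x_j)>\delta_1-2D-4\gamma>\delta/2$. The distance from $x_i$ to the complement of $\mathcal D_i$ is at least $\delta-2\gamma$.

3) Let $M(z)\ge5\delta$. Call a tuple of lattice cubes *near* $z$ if each $Q_i$ meets the closed ball of radius $\eta$ about $z_i$. Such cubes lie within $2D$ of $z_i$. They are therefore cells, and all slacks between them exceed $\delta_1$. The cubes meeting a ball are connected under vertex sharing, so all tuples near $z$ lie in one component of the graph. Sufficiently close configurations have a common near tuple. Now follow a path in $\{M\ge5\delta\}$ from $x$ to $x_{\rm des}$, noting that $Q$ is near $x$ and $Q^\circ$ is near $x_{\rm des}$.

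4) Since $v$ is a lattice point, both the minimum and the maximum of $|v-\cdot|$ over the cell are attained at vertices. They differ by at most $D$. If the pair is unlinked, or if $|v-y|\le(r_i+r_j+d_{ij})/2$, take the farthest vertex. Otherwise take the nearest one. The term attaining the slack at $y$ does not decrease. For a linked pair, the other term remains at least $5\delta-D$. Thus $c_{ij}(v,v')>\delta_1-5\gamma$, and (2) gives $c_{ij}(v,v')>\delta_1$. ∎

## Appendix B: Proof of Lemma 2

Fix a link graph and homes. Instructions preserve validity, since a pivot that changes a cell follows an edge. They also fix the all-passive state, by Lemma 1(1).

We show by induction on the number of passive agents that some sequence leads from any given valid state to the all-passive state. Take a path in $\mathcal G$ from the current tuple to $Q^\circ$. Let the active agents follow it, skipping the edges that move a passive agent.

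For an edge that moves an active agent $i$, use **go** to send $i$ to the vertex $v$ of Definition 3, and every other active agent $j$ to $v_j$. If $i$ is now clear, it pivots. Otherwise some agent $j$ has slack at most $\delta_1$ with $i$, and $j$ must be passive. Then **listen** activates $j$. The resulting state is valid and has fewer passive agents, so the induction hypothesis applies.

If this second case never occurs, as happens when no agent is passive, all active agents reach their home cells. They then go to their home vertices and rest.

Finally, list the finitely many triples consisting of a link graph, homes and a valid state. Given a sequence that solves the first several triples, apply it to the next one, and append a sequence that solves the resulting valid state. The earlier triples remain solved, because the all-passive state is fixed. There are at most $2^{N^2}(2^{n+1}R)^{2N}$ triples, and each needs at most $(2^{n+1}R)^N$ further instructions. ∎

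## Appendix C: Proof of Lemma 3

**Safety.** We assign each agent a *reserved cell* $Q_i(t)$. Initially it is the cell of the agent's second label, or of its first label if there is only one step. Every step after the first that changes the cell is a pivot with outcome *clear*. By (R2), it contains an instant at which $s_i<N$. Switch the reserved cell at one such instant.

Throughout a pivot step, the agent is within $2\gamma$ of a vertex common to both cells. Hence $x_i(t)$ is always within $2\gamma$ of $Q_i(t)$, including during the first step. Lemma 1(3) gives $Q(0)\in\mathcal G$.

Consider a switch of agent $i$ at a vertex $v$, processing simultaneous switches in any order. Since $s_i<N$, we have $c_{ij}(x_i,x_j)>\delta_1-\gamma$ for every $j\ne i$. Therefore $c_{ij}(v,y)>\delta_1-5\gamma$ for some $y\in Q_j(t)$. By Lemma 1(4), the switch follows an edge. So $Q(t)\in\mathcal G$ for all $t$, and Lemma 1(2) gives the margin.

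**Alignment of the counters.** Let $I$ be regular. At least $T+1$ awake steps separate a waking from the next falling asleep. By (R3), these do not fit in $I$. Each agent therefore wakes at most once and falls asleep at most once in $I$. It follows that $I$ contains an interval
$$J=[t_0,\ t_0+P+3L+18]$$
with no such event. If all agents sleep during $J$, put $t^*=t_0$ and pass to the last paragraph of this proof.

Otherwise, every awake agent begins a step in $[t_0,t_0+1.2]$. Its label has a counter, since entry states occur only in first steps. By the Chinese remainder theorem, there is one $l_0\in\{0,\dots,P-1\}$ such that all these counters equal zero $l_0$ steps later. Number that step $0$ for each awake agent, and move the time origin to $t_0+l_0$.

By (R3), for $0\le l\le3L+3$, step $l$ of each awake agent has counter $l$, begins in $[l-0.2,\ l+1.4]$, and ends by $l+2.4$. Simultaneous steps thus have indices differing by at most two. None of these steps has timer zero, since nobody falls asleep in $J$.

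**Execution of the instructions.** For $1\le l\le L+1$, let $S^l$ be the team state given by the labels of step $3l$, with the sleeping agents passive at home. At time $2$, all awake agents are in steps $0$, $1$ or $2$, which carry no instruction. The cells of $S^1$ are therefore $Q(2)$, and $S^1$ is valid.

We claim that $\iota_l$ takes $S^l$ to $S^{l+1}$. This is immediate for **go** and **rest**. For **pivot** and **listen**, steps $3l-2,\dots,3l+2$ of all awake agents are stationary, at the vertices $v_i$ of $S^l$.

First, every awake $i$ and sleeping $j$ satisfy
$$c_{ij}(v_i,v_j^\circ)>5\delta/2. \tag{10}$$
Otherwise their actual slack would be at most $5\delta/2+D+4\gamma<3\delta$ throughout step $3l$ of agent $i$. Then $s_j\ge1$ for at least $0.8$ time units, and (R4) would wake $j$ within $J$. By (10) and Lemma 1(1), every sleeping agent is clear in $S^l$. An instruction addressed to it thus has no effect, in agreement with the run.

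Now let $\iota_l$ be addressed to an awake agent $i$. During its step $3l$, its slack with each sleeping agent exceeds $2\delta$, by (10). Its slack with each awake $j$ is within $4\gamma$ of $c_{ij}(v_i,v_j)$. By (2), we have $s_i\le N-1$ throughout the step if $i$ is clear in $S^l$, and $s_i\ge N$ throughout it otherwise. So (R2) forces the correct outcome, which proves the claim.

By Lemma 2, $S^{L+1}$ is all-passive. At $t^*=3L+2.5$, every awake agent is in step $3L+1$ or $3L+2$. It is therefore passive and is executing no instruction.

**Persistence.** While all agents are passive, all signals vanish, by (R1) and Lemma 1(1). The first activation after $t^*$ would end a **listen** step that began after $t^*$ and had outcome *blocked*. This contradicts (R2). ∎

## Appendix D: Proof of Lemma 4

Choose distinct points $z_q$, each so close to its base point that it lies in the regions of $q$ and of all predecessors of $q$. For each exit face of $q$, with successor $q'$, join $z_q$ to $z_{q'}$ by a smooth embedded arc in the region of $q$. Since $n\ge3$, general position makes the arcs disjoint except at their ends. We take them straight near the ends.

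Surround the points $z_q$ by small disjoint balls that lie in the same regions and meet only the incident straight ends. For small $\lambda$, a slight enlargement of each box lies in its ball. Extend (5) and (6) to these enlargements by the same formulas.

Reroute the arcs inside the balls, again disjointly. Each should start along the orbit through the center of its exit face, end along an orbit reaching the relative interior of the successor's port, and otherwise avoid the enlarged boxes. Different arcs get different end points. Extend the field smoothly near the arcs, keeping it nonzero and tangent along them.

Orbits that start close enough to an arc follow it to the port. In a thin slab just beyond each exit face $F$, smoothly increase the contraction rates of the coordinates parallel to $F$. For a large enough increase, all orbits from a slightly larger face $F^+$ follow the arc as closely as desired.

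Let $\Phi$ be the flow, and let $\tau(z)$ be the time from $z\in F^+$ to the port. Define the tube as
$$\{\Phi_\tau(z):\ 0\le\tau\le\tau(z),\ z\in F_\tau\},$$
where $F_\tau\subset F^+$ is the concentric dilation of $F$ by $1+c\tau$ and $c>0$ is small. The tubes are disjoint and lie in the required regions.

In the coordinates $(\tau,z)$, the field is $\partial_\tau$ and the tube widens. The field thus points strictly inward along the sides of each tube, and is transverse to its ends. It also points strictly inward on every non-exit face of a box, and strictly outward on the exit faces. These inequalities hold on finitely many compact faces and do not involve $a$. They persist under small $\xi$, which gives parts 2 and 3. ∎

## Appendix E: Proof of Lemma 5

**A trapping neighborhood.** Choose $\tau_0>0$ and a compact neighborhood $U$ of $H$ such that orbits of $Y$ from $U$ have length less than $\gamma/8$ on $[0,\tau_0]$ and lie in the interior of $H$ at time $\tau_0$. The set $H$ is asymptotically stable. Take $b$ from Theorem 1. After restricting its domain, choose $\sigma>0$ such that $S=\{b\le\sigma\}$ is a compact subset of the interior of $U$. Its boundary $\Sigma=\{b=\sigma\}$ is a smooth hypersurface.

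**Barriers.** Put $h_0=\gamma/(8n)$, and consider the hyperplanes $z_k=\zeta_k+lh_0$ for $1\le k\le n$ and $l\in\mathbb Z$. By Sard's theorem, we can choose $\zeta$ so that they and all their intersections are transverse to $\Sigma$. Let $\Pi$ be the union of the closed grid cubes that meet $\mathcal A^{\gamma/2}$. By the density hypothesis, the interior of each of these cubes meets $H$.

There is a smooth field $W$ on $\mathbb R^n$ with
$$\nabla b\cdot W<0\ \text{ on }\Sigma,\qquad(-1)^lW_k>0\ \text{ on }\{z_k=\zeta_k+lh_0\}. \tag{11}$$
Indeed, the conditions at any one point involve linearly independent covectors, so a constant field satisfies them locally. They are convex, so a partition of unity gives $W$.

Let $\Lambda=\{\sigma-\sigma'\le b\le\sigma\}$. Take a smooth $\psi$ with values in $[0,1]$ that is $0$ on $\{b\le\sigma-\sigma'\}$ and $1$ outside the interior of $S$. Set $Y_0=(1-\psi)Y+\psi W$. For small $\sigma'$, the field $Y_0$ is bounded on $\Lambda$, and there
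$$\nabla b\cdot Y_0\le-c,\qquad\|\nabla b\|\ge2c.$$
The bound and the constant $c>0$ are independent of $\sigma'$.

**Positive divergence.** Let $\mathcal R=\Pi\setminus\operatorname{int}S$ and $\Gamma=1+\max_{\mathcal R}|\operatorname{div}Y_0|$. The points of $\mathcal R$ on $\Sigma$ or on a grid hyperplane form a compact null set $E$. Choose a smooth $g$ with $0\le g\le\Gamma$, equal to $\Gamma$ near $E$, whose support has arbitrarily small volume. Property 1 gives a field $G$ with $\operatorname{div}G=g$ and arbitrarily small norm.

The closure $\mathcal R'$ of $\mathcal R\cap\{g<\Gamma\}$ is compact and disjoint from $E$. Each $p\in\mathcal R'$ lies outside $S$, in an open grid cube that meets $H$. Choose a piecewise smooth arc $\pi$ in this open cube, from $p$ to a point $p'$ in the interior of $\Lambda$. Let it avoid $S$ except for a final portion, which crosses $\Sigma$ along a descending gradient line of $b$.

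For a nonnegative mollifier $\varphi$ with $\varphi(0)>0$, put
$$V_p(z)=\int\pi'(r)\,\varphi(z-\pi(r))\,dr.$$
Then $\operatorname{div}V_p(z)=\varphi(z-p)-\varphi(z-p')$. If the support of $\varphi$ is small enough, the following hold:

- $V_p$ is supported in the open cube and vanishes on $\{b\le\sigma-\sigma'\}$.
- Its divergence is nonnegative on $\mathcal R$ and positive near $p$.
- On $\Lambda$, we have $\nabla b\cdot V_p\le-c\|V_p\|$.

By compactness, a finite positive combination $V$ of these fields has $\operatorname{div}V\ge\Gamma$ on $\mathcal R'$. Define
$$\widetilde Y=Y_0+V+\psi G,$$
cut off outside a neighborhood of $\Pi\cup S$. It equals $Y$ on $\{b\le\sigma-\sigma'\}$, and $\operatorname{div}\widetilde Y\ge1$ on $\mathcal R$.

**Trajectories.** The field $V$ vanishes on the grid hyperplanes. For small $G$ and $\omega$, the signs in (11) therefore persist on the hyperplanes in $\mathcal R$. Until a solution reaches $S$, each coordinate stays within two adjacent slabs of the grid. This part of the trajectory has diameter at most $2h_0\sqrt n\le\gamma/4$, and so it stays in $\mathcal R$.

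On $\Lambda$, again for small $G$ and $\omega$,
$$\nabla b\cdot z'\le-\tfrac c2-c\|V\|\le-c'(1+\|z'\|),$$
where $c'>0$ is independent of $\sigma'$ and $V$. The layer is thus crossed at most once, in time and length at most $\sigma'/c'$. We fix $\sigma'<c'\gamma/8$ before choosing $G$ and $V$.

The solution then remains in $\{b\le\sigma-\sigma'\}$. For small $\omega$, it reaches $H$ within time $\tau_0$ and length $\gamma/4$. The total diameter is less than $\gamma$. The divergence is at least $1$ except during a bounded time, which gives the integral bound. ∎

## Appendix F: Safety Analysis

Rescale time so that $\nu=1$. This multiplies the disturbance by a constant. Define the *proper time* of agent $i$ by
$$\tau_i(t)=\int_0^t\mu_i(x_i(t'))\,dt'.$$
In proper time, the agent obeys $z'=Y_i(z,a)+\xi$ with $\|\xi\|\le\|w\|_0$. Lemmas 4 and 5 apply when $\bar w$ is small.

Start a new step whenever the agent passes from a tube into a box. Label the first step by the state whose box or outgoing tube the agent meets first. If the agent never meets $H$, use an entry state whose cell contains $x_i(0)$. Lemma 4(1) and the diameter bound in Lemma 5 give (R1).

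For (R2), consider a decision box entered through its port at proper time $0$. Take $\bar w$ so small that the perturbation of (5) is at most $\rho_0$. For $\tau\le3$, we have $|y_2|\le\alpha e^{3n}<\frac12$ and $|y_k|\le\rho_0$ for $k\ge3$. Also $|y_1-e^{-\tau}|\le\rho_0$. The trajectory therefore crosses the slow zone before $\tau=3$, and spends at least $\frac12$ there.

If $a_1=1$ throughout the stay in the box, variation of constants gives, for $\tau\ge3$,
$$e^{-n\tau}y_2(\tau)\ge-\rho_0+\tfrac12\alpha e^{-3n}-\rho_0>0.$$
The exit *blocked* is then impossible. By symmetry, the exit *clear* is impossible if $a_1=0$ throughout. In view of (4), this is (R2).

Every awake step after the first lasts at least $\frac12$ in real time, since $\mu_i=1$ in the slow zone. No two sleep steps are consecutive. Hence at most $4t+4$ steps begin by time $t$. The trajectory is a run, and Lemma 3 proves part 1 of Theorem 2. ∎

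## Appendix G: Convergence Analysis

**Step 1: Proper time produces volume expansion.** Let $\operatorname{div}Y_i$ denote the divergence at fixed $a$. It is bounded below everywhere. Outside $H$, its integral is controlled by Lemma 5. Inside $H$, it is at least $\frac12$ except in three places:

- the tubes;
- the part of the sleep box outside the core;
- the slow zone of the sleep box.

The first two take bounded proper time per step. For the second, note that in (6) the transverse coordinates enter $[-\frac12,\frac12]$ in bounded time, and the ranges $y_1<-\frac12$ and $y_1>\frac52$ are each crossed at most once, at positive speed. In the third, proper time equals real time. The bound on the number of steps now gives
$$\int_0^t\mu_i\operatorname{div}Y_i\,dt'\ge\tfrac12\tau_i(t)-C(1+t), \tag{12}$$
where $C$ is independent of $K$ and $\theta$. Set
$$C_1=4(NC+3),\qquad K=40\,C_1T.$$

An agent that enters a decision box through its port crosses the $\theta$-neighborhood of the slow zone exactly once. This takes real time $1+O(\theta+\|w\|_0)$, because $y_1'=-y_1+O(\|w\|_0)$, and $\mu_i\ge1$ with equality in the slow zone. Fix $\theta<e^{-3}$ and then $\bar w$ so small that this time is within $1/(20T)$ of $1$. Reduce $\bar w$ further so that
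$$\sum_i\big|\operatorname{div}_{x_i}w_i-w_i\cdot\nabla\log\mu_i\big|\le1. \tag{13}$$

Let $\mathcal J(t)$ be the Jacobian determinant of the closed-loop flow. Liouville's formula gives
$$\frac d{dt}\log\frac{\mathcal J}{\prod_i\mu_i}=\sum_i\Big[\mu_i\Big(\operatorname{div}Y_i+\sum_k\partial_{a_k}Y_i\cdot\nabla_{x_i}a_k\Big)+\operatorname{div}_{x_i}w_i-w_i\cdot\nabla\log\mu_i\Big].$$
By (7), (12) and (13),
$$\log\mathcal J(t)\ge\tfrac14\sum_i\tau_i(t)-(NC+1)(1+t)-N\log K. \tag{14}$$

**Step 2: Almost no trajectory is persistently delayed.** By Appendix F, the flow maps $\mathcal X_\varepsilon$ into the bounded set $\mathcal F$. Hence
$$\int_{\mathcal X_\varepsilon}\mathcal J(k)\,dx(0)\le\operatorname{vol}\mathcal F$$
for every integer $k\ge0$. By Markov's inequality and the Borel–Cantelli lemma, almost every initial condition satisfies $\mathcal J(k)\le e^k$ for all large $k$. Fix such an initial condition. By (14), $\sum_i\tau_i(k)\le C_1k$ for all large $k$.

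Call an agent *fast* while $\mu_i=K$. The time spent fast up to $k$, summed over the agents, is then at most
$$C_1k/K=k/(40T). \tag{15}$$
In particular, no agent is fast at all sufficiently late times. Every agent therefore meets $H$. Moreover, every awake step is finite, since an agent that stays in a decision box forever is eventually always fast.

**Step 3: A regular interval exists.** By (15), infinitely many intervals $I=[lT,(l+1)T]$ contain total fast time at most $0.1$. Choose one so late that all finite first steps have ended. An agent with an infinite first step stays in the sleep box. We take $I$ late enough that its transverse coordinates lie in $[-\frac12,\frac12]$. The same holds for any agent that enters the sleep box through the port.

Each awake step meeting $I$ consists of fast time and one passage whose duration is within $1/(20T)$ of $1$. At most $2T$ such steps of one agent fit in $I$. This proves (R3).

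If an agent is in the sleep box and $s_i\ge1$, then $a_2=1$. For small $\bar w$, (6) gives $y_1'\ge2n-\frac12\ge5.5$. The agent thus leaves the box within real time $4/5.5<0.8$. Its time in the outgoing tube is fast time, of which $I$ contains at most $0.1$. This proves (R4).

**Step 4: Convergence.** By Lemma 3, all agents are eventually passive and $a_2=0$. Their timers expire, so they reach the sleep box. In proper time, they then obey
$$y_1'=2ny_1(y_1-2)+O(\|w\|_0),\qquad y_k'=-y_k+O(\|w\|_0)\quad(k\ge2).$$
For small $\bar w$, the set $\{y_1\le\frac74\}$ is invariant, and solutions in it satisfy $\limsup\|y\|=O(\|w\|_0)$. An agent entering through the port lies in this set. Each agent therefore wakes at most once more, and then stays in the box forever. It cannot remain in $\{y_1>\frac74\}$, where it is fast. This proves part 2.

Finally, let $w=0$. Near $x_{\rm des}$ we have $s_i=0$ and $\mu_i=1$, and each agent has linearization $\operatorname{diag}(-4n,-1,\dots,-1)$. Together with part 2, this proves part 3. ∎

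## Appendix H: Proof of Theorem 3

Use the construction of Sections IV-A and IV-B, with $2D\le\rho'$, where $\rho'$ corresponds to $\rho=\delta/10$ in Assumption 3. Give the machine states distinct points $z_q$ within $\gamma/10$ of their base points, with $z_q=x_{i,\rm des}$ for sleep. The number of states does not depend on the destination, so the points can be separated by a distance $\varsigma>0$ that is independent of the task.

At each sampling instant, the agent finds the nearest point $z_q$, breaking ties by a fixed order. If $q$ is awake, it selects the successor for *clear* when $s_i<N$, and the successor for *blocked* otherwise. If $q$ is sleep, it selects the successor when $s_i\ge1$, and sleep again otherwise. It then applies an input from Assumption 3 that steers it to the point of the selected state. If it is already there, it applies an equilibrium input. Where Assumption 3 does not apply, the input is arbitrary.

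The entry states ensure that the initial nearest point is within $\gamma/2$. Whenever the agent is within $\gamma/2$ of $z_q$, it and its target lie in $\mathcal D_i$ at distance at most $D+4\gamma\le\rho'$, so Assumption 3 applies. By Grönwall's inequality, the tracking error over one period is at most the right side of (9). Choose $\bar w$ so that this is less than $\min\{\gamma,\varsigma\}/2$. The state decoded at the next sample is then the selected one.

Set $\hat x(t)=x(\lfloor t\rfloor h)$. Label the unit intervals by the decoded states, merging consecutive sleep intervals. Properties (R1) and (R2) hold by construction, so this is a run. The interval $[1,T+1]$ is regular, because awake steps have length exactly one and a sleeping agent with $s_i\ge1$ wakes at the next sample.

Lemma 3 gives $M(x(kh))\ge\delta/2$. Between samples, each agent moves at most $\delta/10+\gamma/2$, so $M(x(t))>\delta/4$ for all $t$. Lemma 3 also shows that all agents are passive, with zero signals, from sample $T+1$ on. Their timers expire, and all are asleep from sample $k_0=2T+3$ on. This gives (9). If $w=0$, the agents are then exactly at their destinations, and the equilibrium inputs keep them there. ∎
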